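# The Sharp Threshold for Diverging Triggering Intervals in Event-Triggered Distributed Parameter Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the time between successive transmissions in the event-triggered distributed estimator of He, Liu, Wu and Johansson. Its innovation step, consensus step and common triggering threshold decay as $t^{-\tau_1}$, $t^{-\tau_2}$ and $t^{-\rho}$, and the noise has a finite moment of order $p>2$. The triggering intervals are known to diverge almost surely if $\tau_1-\rho>1/p$. For $0<\tau_1-\rho<\tau_2$, where the estimator is consistent, we show that the sharp replacement for $1/p$ is

$$\delta^*=\max\Big\{\frac1{2p},\ \frac{\tau_1-\tau_2}{p},\ \min\Big\{\frac{\tau_2}2,\frac1{p+2}\Big\}\Big\}.$$

Above $\delta^*$, the intervals grow polynomially almost surely. Below $\delta^*$, on every connected and collectively observable network, an admissible noise makes an agent transmit at two consecutive time steps infinitely often, with positive probability. We also find the worst-case growth exponent of the number of transmissions and, for $\tau_1-\rho<1/p$, of the shortest intervals. We use the original assumptions, with a lower bound on the gain if $\tau_1=1$. For $\tau_1-\rho>\tau_2/2$, the guarantees also require either an odd cycle in the graph or spatially independent noises with nonsingular covariances.

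## I. Introduction

In distributed parameter estimation, agents with partial and noisy measurements learn a common vector by exchanging estimates with their neighbors. The consensus+innovations estimator of [2] does this with two decaying step sizes. Since transmissions use energy and bandwidth, it is natural to send an estimate only when it has changed enough.

He, Liu, Wu and Johansson [1] analyzed such a rule with threshold $(t+1)^{-\rho}$. They obtained strong consistency for $\rho>\tau_1-\tau_2$, and triggering intervals that tend to infinity for $\rho<\tau_1-1/p$. The two conditions are compatible only if $\tau_2>1/p$. Later work bounds the average communication rate, for a single-step-size variant in [3] and for binary-valued messages in [4]. An average rate does not control how close two transmissions can be. Minimum inter-event times are a central topic in event-triggered control [5], [6], but there the disturbances are deterministic and the aim is a positive constant bound. We know of no improvement of the interval condition of [1], and of no converse to it.

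This paper makes two contributions. First, we bound the number of transmissions and the growth of the triggering intervals almost surely. The main tool is an energy inequality for the transmitted estimates, which shows that a transmission dissipates energy unless all agents jump nearly together in alternating directions. The idea of a decreasing quadratic energy whose only obstruction is a period-two oscillation comes from threshold networks [7]. Here it must be made to work with lags, noise and shrinking thresholds. Second, we prove matching lower bounds on every network. Together, these results show that the margin $1/p$ of [1] can always be reduced, but never by more than half.

Section II gives the preliminaries and the problem. Section III contains the results and their proofs. Section IV evaluates them on examples, and Section V concludes.

### A. Notations

The Euclidean norm is $|\cdot|$, and $\top$ denotes transposition. We write $A\succeq B$ if $A-B$ is positive semidefinite, and $x\asymp y$ if $x/y$ lies between two positive constants. Time intervals are sets of integers.

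## II. Preliminaries and Problem Formulation

### A. Graph Preliminaries

The $N\ge2$ agents are the nodes of an undirected graph with edge set $\mathcal E$ and no self-loops. Agent $i$ has neighbor set $\mathcal N_i$ and degree $d_i$. Let $A$, $D$ and $L=D-A$ be the Kronecker products of the adjacency, degree and Laplacian matrices with $I_n$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{Nn}$ onto the complement of the consensus subspace. For $W=(W_1,\dots,W_N)$,

$$W^\top(D+A)W=\sum_{\{i,j\}\in\mathcal E}|W_i+W_j|^2 .$$

### B. Probabilistic Preliminaries

Besides the inequalities of Chebyshev and Kolmogorov and Lévy's zero-one law, we use three standard facts.

- **(P1)** (Bernstein [8, Ch. 2]) If independent centered real variables are bounded by $B$ and have total variance at most $v$, their sum exceeds $\sqrt{2vx}+Bx$ in absolute value with probability at most $2e^{-x}$.
- **(P2)** (Conditional Borel–Cantelli [9, Cor. 2.3]) If $Z_k\in[0,1]$ is adapted to $(\mathcal G_k)$, then almost surely $\sum Z_k$ and $\sum\mathbb E[Z_k\mid\mathcal G_{k-1}]$ converge or diverge together.
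- **(P3)** (Berry–Esseen [10, Ch. V]) Let $2<p_0\le3$, and let $Z_k$ be independent and centered with total variance $v$. The distribution function of $v^{-1/2}\sum Z_k$ is uniformly within $Cv^{-p_0/2}\sum\mathbb E|Z_k|^{p_0}$ of the standard normal one.

### C. Problem Setup

Agent $i$ observes $\theta\in\mathbb R^n$ through

$$y_i(t)=H_i\theta+v_i(t).\tag{1}$$

The vectors $V(t)=(v_1(t),\dots,v_N(t))$ are i.i.d. with mean zero, and $v_i(t)$ has covariance $R_i$. Put $\mathcal F_t=\sigma(V(s):s<t)$. The initial estimates $x_i(0)$ are arbitrary and deterministic.

We ask three questions about the estimator of [1]. 1) How many transmissions does it make? 2) For which thresholds must its triggering intervals diverge? 3) How fast do the shortest intervals grow?

## III. Main Results

### A. Event-triggered communication scheme

Let $f(t)=(t+1)^{-\rho}$, and let $\hat x_i(t)$ be the last estimate sent by agent $i$, with $\hat x_i(0)=x_i(0)$. The agent *triggers* at time $t\ge1$ if

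$$|x_i(t)-\hat x_i(t-1)|>f(t).\tag{2}$$

In that case $\hat x_i(t)=x_i(t)$, and otherwise $\hat x_i(t)=\hat x_i(t-1)$. The estimator of [1] is

$$x_i(t+1)=x_i(t)+\beta(t)\sum_{j\in\mathcal N_i}\big(\hat x_j(t)-x_i(t)\big)+\alpha(t)H_i^\top\big(y_i(t)-H_ix_i(t)\big).\tag{3}$$

Let $t_k^i$ be the $k$th triggering time of agent $i$; after a last trigger, the next interval is regarded as infinite. Let $K_i(t)$ count the triggers of agent $i$ up to time $t$, and put $K=\sum_iK_i$. Set $Q_i=H_i^\top H_i$ and $Q=\operatorname{blockdiag}\{Q_1,\dots,Q_N\}$.

**Assumption III.1.** The graph is connected.

**Assumption III.2.** The matrix $\sum_iQ_i$ is nonsingular.

These two assumptions give $m:=\lambda_{\min}(L+Q)>0$.

**Assumption III.3.** $\mathbb E|V(t)|^p<\infty$, where $p>2$.

**Assumption III.4.** $\alpha(t)=a(t+1)^{-\tau_1}$ and $\beta(t)=b(t+1)^{-\tau_2}$, where $a,b,\tau_2>0$ and $\max\{\tau_2+1/p,\,1/2\}<\tau_1\le1$. If $\tau_1=1$, then $am\ge1$. The margin $\delta:=\tau_1-\rho$ satisfies $0<\delta<\tau_2$.

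We call $\delta\le\tau_2/2$ *Regime I* and $\delta>\tau_2/2$ *Regime II*.

**Assumption III.5.** In Regime II, either the graph contains an odd cycle, or $v_1(t),\dots,v_N(t)$ are independent and every $R_i$ is nonsingular.

*Remark III.1.* The graph, observability, moment and step-exponent conditions are those of [1], and $\delta<\tau_2$ is its condition for consistency. The proofs below use no result of [1].

Define

$$\kappa=\tau_1-\tau_2,\qquad \omega=\max\{0,1-p\delta\},\qquad
\nu=\begin{cases}1-2\delta&\text{in Regime I},\\ \max\{\kappa,\omega\}&\text{in Regime II},\end{cases}$$

$$\gamma=\min\{1-\omega-\nu,\ \tau_2-\omega/p\}.\tag{4}$$

In Regime I, $\gamma=2\delta-\omega$. In both regimes, $\gamma\le\min\{2\delta,\tau_2\}$ and $\omega<1-\min\{2\delta,\tau_2\}$.

*Remark III.2.* Informally, by time $t$ there are $t^\nu$ triggers and $t^\omega$ noise outliers large enough to cause a trigger. The closest approach of a trigger and a later outlier is $t^{1-\omega-\nu}$. The largest outlier measures $t^{\omega/p}$ thresholds, and the consensus term then pulls the agent back across one threshold in $t^{\tau_2-\omega/p}$ steps.

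### B. Performance Analysis

Assumptions III.1–III.4 hold throughout. By translation, take $\theta=0$. Stack the vectors $x_i$, $\hat x_i$ and $w_i=H_i^\top v_i$ into $X$, $\hat X$ and $w$. Put

$$e=X-\hat X,\qquad\Delta(t)=\hat X(t)-\hat X(t-1),\qquad\lambda=\alpha/\beta,\qquad M=L+\lambda Q.$$

Then $|e_i(t)|\le f(t)$, $\alpha/f\asymp t^{-\delta}$ and $\lambda\asymp t^{-\kappa}$. The recursion (3) becomes

$$X(t+1)=X(t)+\beta g(t)+\alpha w(t),\qquad g=A\hat X-(D+\lambda Q)X=-MX-Ae.\tag{5}$$

An omitted time argument is $t$, except in estimates on an epoch $[T,2T]$, where it is $T$.

Fix $\epsilon>0$ sufficiently small in terms of the exponents. In Regime II we require in particular $5\epsilon\le\delta-\tau_2/2$. Put $\omega'=\omega+3(p+1)\epsilon$. Split $w=w'+w''$, where $w'(t)$ is $w(t)\mathbf 1\{|w(t)|\le t^{\delta-3\epsilon}\}$ minus its mean, and let $\zeta(t)=t^{-\delta}|w''(t)|$.

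For a large starting time $S$, define

$$\xi(S)=0,\qquad\xi(t+1)=(1-\beta)\xi(t)+\alpha w(t),$$

and split $\xi=\xi'+\xi''$ in the same way as $w$.

**Lemma III.1.** *There are events $\Omega_S$, independent of $\mathcal F_S$, with $\mathbb P(\Omega_S)\to1$, on which for all $t\ge S$ and $1\le l\le t$,*

$$|\xi'(t)|\le Cf\,(t^{\tau_2/2-\delta}+t^{-3\epsilon})\log t,\tag{6}$$

$$|\xi(t)|\le Cf\,(t^{\tau_2/2-\delta}+t^{1/p-\delta})\log t,\tag{7}$$

$$\Big|\sum_{s=t}^{t+l-1}\alpha(s)w'(s)\Big|\le Cf\,(t^{-\delta}\sqrt l+t^{-3\epsilon})\log t,\tag{8}$$

$$\sum_{s=S}^t\zeta(s)\le t^{\omega+3p\epsilon}.\tag{9}$$

*Proof.* Since $\tau_2<1$, the weights with which the $w(s)$ enter $\xi(t)$ are at most $C\alpha(t)$, and their squares sum to at most $C\alpha(t)^2/\beta(t)$. Apply (P1) to each coordinate with $x=4\log t$, and sum the failure probabilities over $t$ and $l$. This gives (6) and (8).

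For (7), truncate at $s^{1/p}$ instead. With probability tending to one, this changes no $w(s)$ with $s\ge S$. The truncated means are $O(s^{1/p-1})$ and contribute $O(\alpha t^{1/p})$.

Finally, $\mathbb E\zeta(s)\le Cs^{-p\delta+3(p-1)\epsilon}$, so $\sum_ss^{-\omega-3p\epsilon}\mathbb E\zeta(s)<\infty$. With probability tending to one, $\sum_{s\ge S}s^{-\omega-3p\epsilon}\zeta(s)\le1$, which implies (9). ∎

Let

$$r(t)=\big(|\Pi X(t)|+\lambda|X(t)|+|\xi(t)|\big)/f(t),$$

so that $|g|\le Cf(1+r)$. From now on we work on $\Omega_S\cap\{r(S)\le r_0\}$. The constants $c,C>0$, the order symbols and the meaning of "large $T$" may depend on the system, on $\epsilon$ and on $r_0$, but not on $S$. Put

$$\chi_1=\max\{\omega/p,\ \tau_2/2-\delta\}+\epsilon,\qquad\chi_2=\max\{0,\ \tau_2/2-\delta+\epsilon/2\}.$$

Note that $\chi_2=0$ in Regime II.

**Lemma III.2.** *There is a sequence $\psi\ge0$ such that, with $\varphi=\beta\psi+\zeta$, for all $t\ge S$,*

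$$r\le Ct^{\chi_1},\qquad r\le C(t^{\chi_2}+\psi),\qquad|\xi''|\le f\psi,\tag{10}$$

$$\psi(t+1)\ge(1-C\beta)\psi(t),\qquad\sum_{s=S}^t\varphi(s)\le Ct^{\omega+3p\epsilon}.\tag{11}$$

*Proof.* The vector $Y=X-\xi$ satisfies

$$Y(t+1)=(I-\beta M)Y+\beta[(I-M)\xi-Ae].$$

For large $t$ we have $M\succeq m\lambda I$, and $f(t)/f(t+1)\le1+\rho/(t+1)$. If $\tau_1=1$, then $am>\rho$. Hence $z_0=|Y|/f$ and $z_1=|\Pi Y|/f$ obey

$$\begin{aligned}z_0(t+1)&\le(1-c\alpha)z_0+C\beta(1+|\xi|/f),\\ z_1(t+1)&\le(1-c\beta)z_1+C\beta(1+|\xi|/f+\lambda z_0).\end{aligned}\tag{12}$$

If the forcing $1+|\xi|/f$ is at most $Ct^\chi$ with $\chi\ge0$, induction gives $z_0\le Ct^\chi/\lambda$ and then $z_1\le Ct^\chi$. With (7), this proves the first bound in (10).

Next define, with zero values at time $S$,

$$\begin{aligned}\psi_0(t+1)&=(1-c\beta)\psi_0+C\zeta,\\ \psi_1(t+1)&=(1-c\alpha)\psi_1+C\beta\psi_0,\\ \psi_2(t+1)&=(1-c\beta)\psi_2+C\beta(\psi_0+\lambda\psi_1),\end{aligned}$$

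and let $\psi=\psi_0+\lambda\psi_1+\psi_2$. Then $|\xi''|\le f\psi_0$. Split the forcing in (12) into $1+|\xi'|/f\le Ct^{\chi_2}$ and $\psi_0$. Linearity gives the second bound in (10).

The first inequality in (11) is immediate. Summing the three recursions in turn gives $\sum\beta\psi\le C\sum\zeta$, and (9) completes the proof. ∎

For $T\ge S$, let $\ell=\lfloor T^{\min\{2\delta,\tau_2\}-\epsilon}\rfloor$.

**Lemma III.3.** *Let $T$ be large. On $(T,2T]$ we have $|\Delta_i(t)|\le Cf\,(1+\varphi(t-1))$. An interval $B\subset[T,2T]$ of length at most $\ell$ contains at most $C(1+\sum_{t\in B}\varphi(t))$ triggers.*

*Proof.* We have $\beta\ell T^{\chi_2}\to0$ and $T^{-\delta}\sqrt\ell\log T\to0$. By (5), (8) and (10), for $0<t-s\le\ell$,

$$|X(t)-X(s)|\le o(f)+Cf\sum_{j=s}^{t-1}\varphi(j).$$

The case $s=t-1$, together with $|e_i(t-1)|\le f(t-1)$, gives the first claim. Two successive triggers of one agent at times $s<t$ in $B$ require $\sum_{j=s}^{t-1}\varphi(j)\ge c$, which gives the second. ∎

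This lemma suffices in Regime I. The next two lemmas concern Regime II, where we put $h=T^{-\epsilon}\asymp\beta\ell$.

Call $t$ *regular* if $[t-4\ell,t+4\ell]\subset[T,2T]$ and $\psi\le h^2$ on that interval. On that interval, (6) and (10) give $r\le C$, $|g|\le Cf$ and $|\xi|\le Ch^2f$. Since $Y$ has increments $\beta(g+\xi)$, any two times $s<s'$ in it satisfy

$$X(s')-X(s)=\sum_{j=s}^{s'-1}\beta(j)g(j)+O(h^2f)=O(hf).\tag{13}$$

Thus each agent triggers at most once within $4\ell$ of a regular time. A trigger within $3\ell$ of a regular time $t$ has size $(1+o(1))f(t)$.

For a trigger of agent $i$ at a regular time $t$, define

$$\bar g_i(t)=\frac1\ell\sum_{s=t-\ell}^{t-1}g_i(s),\qquad\pi_i(t)=\Delta_i(t)^\top\bar g_i(t).$$

Fix a small $\eta\in(0,1/(4N))$, depending only on the network and the noise covariances.

**Definition III.1.** Such a trigger is *balanced* if $\pi_i(t)\le\eta f(t)^2$ and every neighbor $j$ has a *partner* trigger at a time $s$ with

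$$|s-t|\le\eta\ell,\qquad|\Delta_i(t)+\Delta_j(s)|\le\eta f(t).$$

A *swap* is a set of $N$ balanced triggers, one for each agent, in which the triggers of neighbors are partners. The number of swaps in $[T,2T]$ is denoted by $\mathrm{sw}(T)$.

**Lemma III.4** (Dissipation). *In Regime II, let $T$ be large, let $t_0\in[T,2T)$, and put $\Gamma=\min\{T^\kappa,\ \max_{t_0<t\le2T}|X(t)|/f(t)\}$. Then*

$$K(2T)-K(t_0)\le C\big(T^{\omega'}+T^{-\kappa}\Gamma^2+\mathrm{sw}(T)\big).\tag{14}$$

*Proof.* Define the energy $U(t)=\frac12\hat X(t)^\top M(t)\hat X(t)$.

*Step 1: one time step.* Let agent $i$ trigger at a regular time $t$. Then $x_i(t)-x_i(t-\ell)=\Delta_i(t)-e_i(t-\ell)$, so

$$\Delta_i(t)^\top\big(x_i(t)-x_i(t-\ell)\big)\ge|\Delta_i(t)|\,\big(f(t)-f(t-\ell)\big)\ge-Cf^2\ell/T.$$

Since $\ell/T\le h^2$, (13) shows that the displacement on the left equals $\beta(t)\ell\,\bar g_i(t)+O(h^2f)$. Therefore

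$$\pi_i(t)\ge-Chf^2.\tag{15}$$

For $s\in[t-\ell,t)$ we have $x_i(s)=\hat x_i(t)+O(hf)$ and $|\lambda(s)-\lambda(t)||X(s)|=O(hf)$. Averaging the first formula for $g$ in (5) gives

$$\bar g_i(t)=-\Big[M(t)\hat X(t-1)+(D+\lambda(t)Q)\Delta(t)+\sum_{j=1}^{\ell-1}\Big(1-\frac j\ell\Big)A\Delta(t-j)\Big]_i+O(hf).$$

Because $M(t)\preceq M(t-1)$,

$$U(t)-U(t-1)\le\Delta(t)^\top M(t)\hat X(t-1)+\tfrac12\Delta(t)^\top M(t)\Delta(t).$$

Substitute the formula for $\bar g_i$. No agent triggers twice in the window, so $\Delta(t)^\top D\Delta(t-j)=0$ for $1\le j<\ell$. With $P=D+A$, and sums over $i$ restricted to the agents that trigger at $t$, we obtain

$$U(t)-U(t-1)\le\sum_i\big(Chf^2-\pi_i(t)\big)-\tfrac12\Delta(t)^\top P\Delta(t)-\sum_{j=1}^{\ell-1}\Big(1-\frac j\ell\Big)\Delta(t)^\top P\Delta(t-j).\tag{16}$$

*Step 2: a run of regular times.* Let $I=(t_-,t_+]$ consist of regular times and contain $K_I$ triggers. Put $W(t)=\hat X(t)-\hat X(t-\ell)$. Two times at distance $j<\ell$ lie together in exactly $\ell-j$ windows $(t-\ell,t]$. Only $O(1)$ triggers lie within $2\ell$ of the ends of $I$. Summing (16) therefore gives

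$$\sum_{\text{triggers in }I}\pi_i(t)+\frac1{2\ell}\sum_{t\in I}\sum_{\{i,j\}\in\mathcal E}|W_i(t)+W_j(t)|^2\le U(t_-)-U(t_+)+Cf^2(1+hK_I).\tag{17}$$

Consider an unbalanced trigger $(i,t)$ at distance at least $\ell$ from the ends. Either $\pi_i(t)>\eta f(t)^2$, or some neighbor $j$ supplies no partner. In the latter case, $|W_i+W_j|>\eta f(t)$ for at least $\eta\ell$ of the windows containing $t$. Each pair of a window and an edge is used by at most two triggers. In view of (15), the number $B_I$ of unbalanced triggers in $I$ satisfies

$$cf^2B_I\le U(t_-)-U(t_+)+Cf^2(1+hK_I).$$

Start from a trigger at distance at least $2\ell$ from the ends, and follow partners through the connected graph. We either obtain a swap or meet an unbalanced trigger within $\ell$ steps. Each unbalanced trigger is met from at most $N$ starting triggers. So $K_I\le NB_I+N\,\mathrm{sw}_I+C$, where $\mathrm{sw}_I$ counts the swaps in $I$. Since $h\to0$,

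$$cf^2K_I\le U(t_-)-U(t_+)+Cf^2(1+\mathrm{sw}_I).$$

*Step 3: summing the runs.* If $\psi(t)>h^2$, then (11) gives $\sum_{s=t}^{t+\ell}\varphi(s)\ge ch^3$. Hence the irregular times can be covered by $CT^{\omega'}$ intervals of length $\ell$, and there are at most $CT^{\omega'}$ maximal regular runs. By Lemma III.3, the irregular times carry at most $CT^{\omega'}$ triggers, of total size at most $CfT^{\omega'}$.

Intersect the runs with $(t_0+1,2T]$. At their endpoints, $|\Pi\hat X|+\lambda|\hat X|\le Cf$. From the end $s$ of one run to the start $s'$ of the next, this bound and the monotonicity of $\lambda$ give

$$U(s')-U(s)\le Cf^2+Cf\,|\hat X(s')-\hat X(s)|.$$

These increases total at most $Cf^2T^{\omega'}$. At the start of the first run, $U\le Cf^2(1+T^{-\kappa}\Gamma^2)$. Since $U\ge0$, summing Step 2 over the runs proves (14). ∎

**Lemma III.5** (Swaps are rare). *Suppose Assumption III.5 holds in Regime II. There are events $\Omega_S^*\subset\Omega_S$, with $\mathbb P(\Omega_S^*\mid\mathcal F_S)\to1$ uniformly as $S\to\infty$, on which*

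$$\mathrm{sw}(T)\le2T^{-\epsilon/2}\big(1+K(2T)-K(T)\big)$$

*for all large $T$ of the form $2^jS$.*

*Proof.* An alternating sum of partner relations around an odd cycle would give $2|\Delta_i|\le(1+o(1))N\eta f(t)$, which is impossible. So a graph with an odd cycle has no swaps.

Assume now that the noises are independent. The covariances $\Sigma_i=H_i^\top R_iH_i$ have a positive definite sum. Put

$$c_1=\frac{\lambda_{\min}(\sum_i\Sigma_i)}{2N},\qquad\ell_0=\lceil T^{2(\tau_2-\delta)+2\epsilon}\rceil,\qquad d_0=\beta f\ell_0\asymp\alpha T^{\tau_2-\delta+2\epsilon}.$$

Note that $\ell_0=o(\ell)$. Define

$$\Phi_i(t,s)=\prod_{j=s}^{t-1}\big((1-\beta(j)d_i)I-\alpha(j)Q_i\big),\qquad Z_i(s,t)=\sum_{j=s}^{t-1}\Phi_i(t,j+1)\alpha(j)w_i(j).$$

*Step 1: unlikely events.* Let $s_0=T$, and let $s_1<s_2<\cdots$ be the times in $(T,2T]$ at which some agent triggers. For fixed $k$, let $x_j^0$ solve (3) from time $s_k$ with $\hat X$ frozen, and put $e_j^0=x_j^0-\hat x_j(s_k)$. Given $\mathcal F_{s_k}$, these free trajectories are independent.

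For each $i$, let $\hat t$ be the first time at which $|e_j^0(t)|>f(t)$ for some $j\ne i$. When $s_k+\ell\le\hat t\le2T$, write $e_i^0(\hat t)=\mu+Z$ with $Z=Z_i(\hat t-\ell,\hat t)$. *Flag* $s_k$ if (F1) holds, or if (F2) or (F3) holds for some $i$ with $\hat t$ in this range:

- (F1) $\big|\sum_{t=s_k}^{s_k+l-1}\alpha(t)w(t)\big|>T^{-\epsilon/2}\beta f\max\{l,\ell_0\}$ for some $l\le\ell$.
- (F2) $|Z|>\alpha T^{\tau_2/2}$, or $\alpha|w_i(t)|>d_0$ for some $t\in[\hat t-N\ell_0-1,\hat t)$.
- (F3) $\mu\ne0$, and $u=\mu/|\mu|$ satisfies $u^\top\Sigma_iu\ge c_1$ and $\big||\mu|+u^\top Z-f(\hat t)\big|\le T^\epsilon d_0$.

Each event has conditional probability $O(T^{-\epsilon})$ given $\mathcal F_{s_k}$. For (F1), apply Kolmogorov's inequality on dyadic ranges of $l$. For (F2), use Chebyshev's inequality and the independence of $\hat t$ and $w_i$. For (F3), condition on $\hat t$ and $\mu$. As $\Phi_i=I+O(h)$, the variable $u^\top Z$ has variance of order $\alpha^2\ell$. Then (P3), with $p_0=\min\{p,3\}$, bounds the probability by

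$$C\big(T^\epsilon d_0/(\alpha\sqrt\ell)+\ell^{1-p_0/2}\big)=O(T^{-\epsilon}).$$

It follows that $\sum_k\mathbf 1\{s_k\text{ flagged}\}/(k+1)$ has conditional mean $O(T^{-\epsilon}\log T)$ given $\mathcal F_S$. Let $\Omega_S^*$ be the part of $\Omega_S$ on which this sum is at most $T^{-\epsilon/2}$ for all $T=2^jS$. Markov's inequality gives the required probability. On $\Omega_S^*$, there are at most $T^{-\epsilon/2}(1+K(2T)-K(T))$ flags in each epoch.

*Step 2: a swap forces a flag.* Consider a swap with times $\vartheta_j$, jumps $\Delta_j$ and directions $u_j=\Delta_j/|\Delta_j|$. Let $\vartheta=\min_j\vartheta_j$, and let $s_k$ be the last of the times $s_0,s_1,\dots$ before $\vartheta$. Then $s_k\le\vartheta-\ell$. Suppose that neither $s_k$ nor any $\vartheta_j$ is flagged.

Within $\ell$ steps of $\vartheta$, the vector $g_j(t)$ equals $g_j(\vartheta-1)$, plus the jumps of those neighbors that have triggered by time $t$, plus $O(hf)$. These jumps affect at most a fraction $N\eta$ of the terms in $\bar g_j(\vartheta_j)$. Balance therefore gives $u_j^\top g_j(\vartheta-1)\le4N^2\eta f(\vartheta)$. Each neighbor's jump lowers $u_j^\top g_j$ by at least $(1-2\eta)f(\vartheta)$.

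Suppose a neighbor of $j$ triggers at $s<\vartheta_j$. For small $\eta$, we then have $u_j^\top g_j\le-f(\vartheta)/2$ on $[s,\vartheta_j)$. On the other hand, $u_j^\top(x_j(\vartheta_j)-x_j(s))\ge f(\vartheta_j)-f(s)$. Hence

$$u_j^\top\sum_{t=s}^{\vartheta_j-1}\alpha(t)w_j(t)\ge c\beta f\,(\vartheta_j-s).$$

Since (F1) fails at $s$, this forces $\vartheta_j-s<\ell_0$. So the whole swap lies in $[\vartheta,\vartheta+N\ell_0]$. Since (F1) fails at $\vartheta$, both the actual and the free trajectories stay within $Cd_0$ of $X(\vartheta)$ on this interval.

Every $u_j$ lies within $O(N\eta)$ of $\pm u_1$. For small $\eta$, we can therefore choose $i$ with $u_i^\top\Sigma_iu_i\ge3c_1/2$.

We claim that the corresponding $\hat t$ lies in $[\vartheta,\vartheta+N\ell_0]$. Clearly $\hat t\ge\vartheta$. Let $j$ be an earliest agent of the swap among those other than $i$. Before $\vartheta_j$, only $i$ can have triggered. So $x_j^0(\vartheta_j)-x_j(\vartheta_j)$ is zero, unless $i$ is a neighbor that triggered earlier. In that case it is a positive multiple of $-(I+O(h))\Delta_i$, which has a positive component along $u_j$. Either way, $|e_j^0(\vartheta_j)|\ge|\Delta_j|>f(\vartheta_j)$, and the claim follows.

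We now have two expressions for the same vector:

$$e_i^0(\hat t)=\Delta_i+O(d_0)=e_i(\vartheta-1)+\alpha(\vartheta-1)w_i(\vartheta-1)+O(d_0).$$

The first bounds its norm from below. Since (F2) fails, the second bounds it from above. Thus $|\mu+Z|=f(\hat t)+O(d_0)$. Failure of (F2) also gives $Z=o(f)$ and $|Z|^2/f=O(d_0)$. Hence $u=u_i+o(1)$ and $|\mu+Z|=|\mu|+u^\top Z+O(d_0)$. So (F3) holds, a contradiction.

Every swap thus has a flag at one of its own times or at the preceding $s_k$. A flag serves at most two swaps, which proves the lemma. ∎

**Theorem III.1** (Number of Transmissions). *Under Assumptions III.1–III.5, $K(t)=O(t^{\nu_1})$ almost surely for every $\nu_1>\nu$.*

*Proof.* In Regime I, Lemma III.3 and (11) give

$$K(2T)-K(T)\le C(T/\ell+T^{\omega'}).$$

In Regime II, Lemmas III.4 and III.5 give, on $\Omega_S^*$ and for large $T=2^jS$,

$$K(2T)-K(T)\le CT^{\max\{\kappa,\omega'\}}.\tag{18}$$

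Take $\epsilon$ small and sum over the epochs. Since $r(S)$ is finite and the events used have probability tending to one, the bound holds almost surely. ∎

**Theorem III.2** (Triggering Interval). *Let Assumptions III.1–III.5 hold, and let $0<\gamma_0<\gamma$. Almost surely, $t_{k+1}^i-t_k^i>(t_k^i)^{\gamma_0}$ for every agent $i$ and all but finitely many of its triggers.*

*Proof.* Call $s$ an *outlier* if $|w(s)|>s^{\delta-3\epsilon}$. Suppose that $[t,t+t^{\gamma_0}]$ contains no outlier. On this interval, $\zeta(s)\le Cs^{-p\delta+3p\epsilon}$. By (5), (8) and (10), for $l\le t^{\gamma_0}$,

$$\frac{|X(t+l)-X(t)|}{f(t)}\le C\Big(t^{\gamma_0-\tau_2+\chi_1}+(t^{\gamma_0/2-\delta}+t^{-3\epsilon})\log t+t^{\gamma_0-p\delta+3p\epsilon}\Big).$$

We have $\gamma\le\tau_2-\omega/p$ and $\gamma\le\min\{2\delta,\tau_2\}\le\delta+\tau_2/2$. So for small $\epsilon$ the right side tends to zero. A short interval that starts at a late trigger $t$ therefore requires an outlier in $[t,t+t^{\gamma_0}]$.

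Whether $s$ belongs to such a window is determined by $\mathcal F_s$. The conditional outlier probabilities, summed over all these windows, are at most

$$C\sum_{i,k}(t_k^i)^{\gamma_0-p\delta+3p\epsilon}.$$

Since $\gamma_0+\nu<1-\omega\le p\delta$, Theorem III.1 makes this sum finite for small $\epsilon$. By (P2), the windows contain only finitely many outliers. ∎

### C. Lower Bounds

**Theorem III.3** (Sharpness). *Let Assumptions III.1, III.2 and III.4 hold, and let $i$ be any agent with $H_i\neq0$. Let the entries of $V(t)$ be independent Student variables with $q>p$ degrees of freedom, so that Assumptions III.3 and III.5 hold.*

1. *If $\nu_0<\nu$ and $q$ is close enough to $p$, then $\sum_k(t_k^i)^{-\nu_0}=\infty$ with positive probability. Hence Theorem III.1 fails for every $\nu_1<\nu$.*
2. *If $\delta<1/p$, $\gamma_0\ge0$, $\gamma_0>\gamma$ and $q$ is close enough to $p$, then with positive probability $t_{k+1}^i-t_k^i\le(t_k^i)^{\gamma_0}$ for infinitely many $k$.*

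*Proof.* Suppress the transmissions of agent $i$ after time $t$. The modified network agrees with the actual one until agent $i$ next triggers, and its other agents do not depend on the future of $w_i$. In it,

$$x_i(t+l)-\hat x_i(t)=\mu+Z_i(t,t+l),$$

where the two terms are independent given $\mathcal F_t$. The second term is symmetric, and $\max|\mu\pm Z|\ge|Z|$. Hence

$$\mathbb P\big(i\text{ triggers in }(t,t+l]\mid\mathcal F_t\big)\ge\tfrac12\,\mathbb P\big(|Z_i(t,t+l)|>f(t)\big).\tag{19}$$

For $l=1$, the right side is at least $ct^{-q\delta}$.

**Part 1.** We may assume $\nu_0>0$.

In Regime I, take $l=\lceil t^{2\delta}\rceil=O(1/\beta)$. Along an eigenvector of $Q_i$ with positive eigenvalue, $Z_i(t,t+l)$ has weights of order $\alpha$ and variance of order $f^2$. By (P3), the right side of (19) is bounded below by a positive constant. Applying (P2) to consecutive windows proves divergence for $\nu_0\le1-2\delta$.

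In Regime II with $\nu=\omega$, the one-step bound and (P2) prove divergence for $\nu_0\le1-q\delta$. This suffices when $q$ is close to $p$.

It remains to treat Regime II with $\nu=\kappa>\omega$. Choose $\epsilon$ so that $\omega'<\kappa$, and then $\kappa'$ with

$$\max\{\nu_0,\ \omega',\ \kappa-\epsilon/2\}<\kappa'<\kappa.$$

Call $t$ *high* if $|X(t)|\ge t^{\kappa'}f(t)$. We show that, with positive probability, high times recur, and that they force many triggers.

(a) *A high starting time.* There is an $r_0$ such that, for every large $S$, with positive probability $S$ is high and $r(S)\le r_0$.

To see this, put $t'=\lfloor S-S^{\tau_2+\epsilon}\rfloor$. Require $|w_j(t)|\le1/(t+1)$ for all $j$ and all $t<S$, with one exception. The vector $\alpha(t')w_i(t')$ must have norm between $f(t')/\lambda(t')$ and twice that value, and nonnegative inner product with the current average estimate. This event has positive probability.

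Apart from the exception, $\alpha|w|\le C\beta f$. So (12) holds with $Y=X$ and $\xi=0$, and it gives $\lambda z_0+z_1\le C$ up to time $t'$. The exceptional step preserves $\lambda z_0\le C$, makes $z_1$ at most $CS^\kappa$, and gives the average estimate norm at least $cS^\kappa f(S)$. By time $S$, we have $z_1\le CS^\kappa e^{-cS^\epsilon}+C$. The average moves by only $O(\beta f)$ per step, hence by $O(S^\epsilon f)$ in total. This proves (a).

Fix a large $S$, and intersect this event with $\Omega_S^*$. The intersection has positive probability, and we work on it. By (11) and $\omega+\tau_2<1$, we have $\psi\le1$ on a set of times of density one. On that set, $|X|\le Cf/\lambda\to0$. Therefore

$$|\hat x_j(t)|\le\sum_{s>t}|\Delta_j(s)|\qquad\text{for all }j,t.\tag{20}$$

(b) *There are infinitely many high times.* Suppose $t_*\ge S$ is the last one. By (18) and Lemma III.5, $\mathrm{sw}(T)\le CT^{\kappa-\epsilon/2}$ in each epoch. By (14), each epoch contains at most $CT^{\kappa''}$ triggers later than $t_*$, where

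$$\kappa''=\max\{\omega',\ \kappa-\epsilon/2,\ 2\kappa'-\kappa\}<\kappa'.$$

Since $\kappa''<\rho$, Lemma III.3 and (20) give $|X(t_*)|\le Ct_*^{\kappa''}f(t_*)$. The constant does not depend on $S$, so for large $S$ this is a contradiction.

(c) *High times force divergence.* If $\sum_k(t_k^i)^{-\nu_0}$ were finite, then $K_i(t)=O(t^{\nu_0})$. Lemma III.3 and (20) would give $|x_i(t)|=o(t^{\kappa'}f)$. Also, $|\Pi X|\le Ct^{\chi_1}f$ with $\chi_1<\kappa'$. So only finitely many times would be high, contrary to (b).

**Part 2.** Here $\omega=1-p\delta>0$.

First suppose $\gamma=1-\omega-\nu=p\delta-\nu$. We may assume $\gamma_0<p\delta$. By the one-step bound, a trigger at $t$ is followed by another within $t^{\gamma_0}$ steps with conditional probability at least $ct^{\gamma_0-q\delta}$. For $q$ near $p$, we have $q\delta-\gamma_0<\nu_0$ for some fixed $\nu_0<\nu$. Part 1 and (P2) give the claim.

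Otherwise we are in Regime II, and $\gamma=\tau_2+\delta-1/p$. We may assume $\gamma_0<\tau_2$. Choose $q$ so that $\gamma_0>\tau_2+\delta-1/q$, and put $l=\lfloor t^{\gamma_0}\rfloor$.

As in Part 1, almost surely $|\Pi X|+\lambda|X|\le f\log t$ on a set of times of density one. The event that $|w_i(t)|\ge t^{1/q}$ and $|w_j(t)|\le1$ for all $j\ne i$ has probability at least $c/t$. By (P2), it occurs at infinitely many times of this set. By Kolmogorov's inequality, the partial sums of $\alpha w$ over the following $l$ steps stay below $f(t)$ with probability at least $1/2$, because $\gamma_0<2\delta$. By Lévy's zero-one law, all these conditions hold together infinitely often.

At such a time, put $J=\alpha(t)w_i(t)$. Then $|J|\ge cft^{1/q-\delta}$, so agent $i$ triggers at $t+1$. Moreover,

$$|g(t+1)|\le C|J|,\qquad g_i(t+1)=-d_iJ+o(|J|).$$

Let $G=\max_{0\le j\le l}|X(t+1+j)-X(t+1)|$. On this window, (5) gives

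$$|g(s)-g(t+1)|\le CG+o(|J|),\qquad G\le C\beta l(|J|+G)+f.$$

As $\beta l\to0$, we get $G=o(|J|)$, and so $g_i=-d_iJ+o(|J|)$ throughout the window. Agent $i$ therefore moves by at least $c\beta l|J|-f$. Since

$$\beta l|J|/f\ge ct^{\gamma_0-\tau_2+1/q-\delta}\to\infty,$$

it triggers again within $l$ steps. ∎

**Corollary III.1** (Sharp Threshold). *Let Assumptions III.1, III.2 and III.4 hold, and put*

$$\delta^*=\max\Big\{\frac1{2p},\ \frac\kappa p,\ \min\Big\{\frac{\tau_2}2,\frac1{p+2}\Big\}\Big\}\in\Big[\frac1{2p},\frac1p\Big).$$

*If $\delta>\delta^*$, then for every noise satisfying Assumptions III.3 and III.5, the triggering intervals of every agent tend to infinity almost surely. If $\delta<\delta^*$, there is such a noise for which, with positive probability, $t_{k+1}^i-t_k^i=1$ infinitely often for some agent $i$.*

*Proof.* We show that $\gamma>0$ if $\delta>\delta^*$, and that $\gamma<0$ if $\delta<\delta^*$.

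In Regime I, $\gamma$ has the sign of $\delta-1/(p+2)$. If $\delta\ge1/(p+2)$, then $\tau_2\ge2/(p+2)$, and so $\delta^*=1/(p+2)$. If $\delta<1/(p+2)$, then $\delta\le\delta^*$. Both implications follow.

In Regime II, the third entry of $\delta^*$ is smaller than $\delta$, and $1-\omega-\nu$ has the sign of $\delta-\max\{1/(2p),\kappa/p\}$. When this sign is positive, $\tau_2>1/(2p)>\omega/p$, so $\gamma>0$.

Now apply Theorem III.2, or Theorem III.3 with $\gamma_0=0$. ∎

*Remark III.3.* The range $\delta^*<\delta<\tau_2$ is nonempty exactly when $\tau_2>\max\{1/(2p),\ \tau_1/(p+1)\}$. The corresponding requirement in [1] is $\tau_2>1/p$.

*Remark III.4.* In Regime II, once $\omega\le\kappa$, the exponent $\nu=\tau_1-\tau_2$ does not depend on $\rho$. Raising the threshold further does not lower the worst-case exponent of the number of transmissions.

## IV. Numerical Examples

The values below are computed from (4).

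The simulation in [1] uses $\tau_1=0.7$, $\tau_2=0.5$ and $\rho=0.6$. The step-size assumption requires $p>5$, and the interval condition of [1] requires $p>10$. By Corollary III.1, $p>8$ suffices. For $5<p<8$, the intervals can fail to diverge.

Next take $p=4$, $\tau_1=0.6$ and $\tau_2=0.2$. The conditions of [1] are $\rho>0.4$ for consistency and $\rho<0.35$ for diverging intervals, so no threshold meets both. Here $\delta^*=1/8$. Under Assumption III.5, every $\rho\in(0.4,0.475)$ gives both properties, and the upper endpoint cannot be increased.

| $\rho$ | Regime | $\nu$ | $\gamma$ | Shortest intervals, worst case |
|---|---|---|---|---|
| 0.52 | I | 0.84 | −0.52 | equal to 1 infinitely often |
| 0.48 | II | 0.52 | −0.04 | equal to 1 infinitely often |
| 0.47 | II | 0.48 | 0.04 | growth exponent 0.04 |
| 0.44 | II | 0.40 | 0.11 | growth exponent 0.11 |
| 0.41 | II | 0.40 | 0.14 | growth exponent 0.14 |

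## V. Conclusion

Under Assumptions III.1–III.5, this paper determined the margin $\delta^*$ above which the triggering intervals of the estimator of [1] must diverge. It also found the worst-case exponents of the number of transmissions and, for $\delta<1/p$, of the shortest intervals. These quantities depend on the step sizes, the threshold and the number of noise moments, but not on the network. The boundary case $\delta=\delta^*$, unequal threshold exponents, and bipartite graphs with correlated or singular noises in Regime II are not settled here.
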